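# How much regularization do distributed algorithms for monotone hemivariational inequalities need?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large a proximal term must be, in the worst case, for blockwise best responses to solve a regularized hemivariational inequality. The problem has $N$ blocks, product constraints, a separable convex term and a monotone $L$-Lipschitz operator. The usual P-matrix condition can require a weight above $(N-1)L$. We prove that the exact threshold for the Jacobi scheme is $\sqrt{3-4/N}\,L$. For asynchronous schemes, with arbitrary update order and unbounded delays, the threshold depends on how the processors read. Suppose that the blocks are stored in $m$ fixed groups, and that each group is read at a single instant after the reader's previous update. Then the threshold has order $L\log N$ for $m=1$. For each fixed $m\ge2$ it has order $LN^{(m-1)/(2m)}$, up to a logarithmic factor. This polynomial growth is a nonlinear effect: for affine operators a weight $O(\sqrt m\,L\log N)$ suffices.

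**Keywords** Hemivariational inequality · Distributed algorithms · Proximal regularization · Asynchronous iterations · Truncated variation

**Mathematics Subject Classification** 90C33 · 65K15 · 49M27 · 91A10

## 1 Introduction

Given a closed convex set $K\subseteq\mathbb R^n$, a map $G:K\to\mathbb R^n$ and a convex function $h$, the hemivariational inequality HVI$(K,G,h)$ asks for a point $x\in K$ with
$$\langle G(x),v-x\rangle+h(v)-h(x)\ge0\qquad\forall v\in K.$$
When $K$ is a product of $N$ sets and $h$ is separable, each block can be assigned to a processor, which repeatedly solves its own inequality with the other blocks frozen. This can fail for a monotone map. One therefore applies it to a sequence of regularized problems, in which
$$G=T+\alpha(\,\cdot-c),\qquad T\text{ monotone and $L$-Lipschitz}.\tag{1}$$

Facchinei, Pang, Scutari and Lampariello [5] use this device to solve HVIs over the solution set of a variational inequality. They take $\alpha$ so large that a matrix of blockwise constants is a P-matrix (their Assumption P), and they report that the distributed scheme often works without this assumption. A large $\alpha$ has a price, since $1/\alpha$ is the step length of the outer proximal method. We are thus led to the following question.

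*What is the smallest ratio $\alpha/L$ that makes the distributed scheme converge on every $N$-block problem, and how does it depend on the way the processors exchange information?*

We call this ratio the *threshold*. An asynchronous schedule is called *$m$-consistent* if the blocks are divided into $m$ fixed groups, for instance $m$ servers, and a processor reads each group at one instant after its own previous update. No bound is placed on delays or relative speeds. Our contributions are the following.

- The threshold of the Jacobi scheme is exactly $\sqrt{3-4/N}$ (Theorem 1). By contrast, Assumption P can require $\alpha/L>N-1$.
- The threshold of 1-consistent schedules lies between $\frac1\pi\ln N$ and $7\ln N+16$. The lower bound is already forced by the Gauss–Seidel order (Theorems 2 and 3).
- For each fixed $m\ge2$, the threshold of $m$-consistent schedules is $N^{(m-1)/(2m)}$ up to a factor $O(\log N)$ (Theorem 3). Thus splitting one server into two raises it from $\log N$ to about $N^{1/4}$.
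- For affine $T$ and $m$-consistent schedules, the threshold is $O(\sqrt m\log N)$ (Theorem 2).

Sect. 2 fixes the setting and discusses earlier work, and Sect. 3 treats the Jacobi scheme. Sect. 4 introduces a seminorm on trajectories, which is used in Sect. 5 to prove asynchronous convergence. Sect. 6 constructs nonconvergent schedules. Sect. 7 returns to VI-constrained problems.

## 2 Background results and related works

All norms are Euclidean. We write $x=(x^\nu)_{\nu=1}^N$ with $N\ge2$, and $x^{-\nu}$ for $x$ without its $\nu$-th block. Our blanket assumptions are:

- (A) $K=\prod_\nu K_\nu$, with each $K_\nu\subseteq\mathbb R^{n_\nu}$ nonempty, closed and convex;
- (B) $h(x)=\sum_\nu h_\nu(x^\nu)$, with each $h_\nu$ convex and continuous;
- (C) $G$ has the form (1) on $K$, with $\alpha,L>0$.

By strong monotonicity the HVI has a unique solution $x^*$. For the same reason, HVI$(K_\nu,G^\nu(\cdot,z^{-\nu}),h_\nu)$ has a unique solution $B^\nu(z)$ for every $z\in K$. This is the *best response* to $z$.

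---

**Algorithm BR: Distributed best responses**

(S.0) Choose $x_0\in K$ and set $t=0$.

(S.1) Choose $I_t\subseteq\{1,\dots,N\}$ and, for $\nu\in I_t$, reading times $0\le\tau_{\nu\mu}(t)\le t$, $\mu=1,\dots,N$.

(S.2) For $\nu\in I_t$ set $x_{t+1}^\nu=B^\nu(z)$, where $z=(x^\mu_{\tau_{\nu\mu}(t)})_\mu$. For $\nu\notin I_t$ set $x^\nu_{t+1}=x_t^\nu$.

(S.3) Set $t\leftarrow t+1$ and go to (S.1).

---

The sets $I_t$ and the reading times form the *schedule*. We always assume total asynchrony in the sense of [1]: each $\nu$ is updated infinitely often, and its reading times tend to infinity. The Jacobi scheme, which is Algorithm 2 of [5], has $I_t=\{1,\dots,N\}$ and $\tau_{\nu\mu}(t)=t$.

**Definition 1** The *window* of an update of block $\nu$ at time $t$ is $\{t'+1,\dots,t\}$, where $t'$ is the time of the previous update of $\nu$ ($t'=-1$ if there is none). A schedule is *$m$-consistent* if the blocks can be partitioned into at most $m$ fixed groups so that every $\tau_{\nu\mu}(t)$ lies in the window and depends on $\mu$ only through its group.

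**Definition 2** The *threshold* of a class of schedules is the supremum of $\alpha/L$ over all $N$-block problems satisfying (A)–(C) on which Algorithm BR fails to converge to $x^*$ for some $x_0$ and some schedule in the class. We denote it by $\alpha_J(N)$ for the Jacobi scheme, $\alpha_m(N)$ for $m$-consistent schedules, and $\alpha_\infty(N)$ for all schedules.

In the convergence proofs we normalize the problem. Divide $G$ and $h$ by $L$, and move $x^*$ to the origin. Then replace $G$ by $G-G(0)$, and $h_\nu(v)$ by $h_\nu(v)-h_\nu(0)+\langle G^\nu(0),v\rangle$. These changes do not affect the algorithm, and they give
$$G=T+\alpha I,\qquad T(0)=0,\qquad L=1,\qquad h_\nu\ge0=h_\nu(0)\ \text{ on }K_\nu.$$
The best response $y^\nu=B^\nu(z)$ is characterized by
$$\langle T^\nu(y^\nu,z^{-\nu})+\alpha y^\nu,\;y^\nu-v\rangle+h_\nu(y^\nu)-h_\nu(v)\le0\qquad\forall v\in K_\nu.\tag{2}$$
Let $P_\nu$ be the proximal map of $h_\nu/\alpha$ on $K_\nu$. It is nonexpansive and fixes $0$, and (2) gives
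$$y^\nu=P_\nu\big(-(T^\nu(z)+e)/\alpha\big),\qquad\|e\|\le\|y^\nu-z^\nu\|.\tag{3}$$

The next proposition records what the classical maximum-norm arguments [1,4] provide.

**Proposition 1** *(a) Assumption P of [5] holds for all problems satisfying (A)–(C) if and only if $\alpha>(N-1)L$. (b) $\alpha_\infty(N)\le\sqrt{N-1}$.*

*Proof* (a) Assumption P requires a matrix $\Upsilon$ to be a P-matrix. Its diagonal entries are the blockwise monotonicity moduli of $G$, which are at least $\alpha$. Its other entries are the negatives of the cross Lipschitz moduli, which can be taken at most $L$. Hence $\alpha>(N-1)L$ gives strict diagonal dominance.

Conversely, let block $\nu$ have coordinates $x^\nu_\mu$, $\mu\ne\nu$, and set $T^\nu_\mu(x)=\operatorname{sign}(\mu-\nu)\,x^\mu_\nu$. This is a skew isometry whose cross moduli all equal 1. For $\alpha\le N-1$ we have $\Upsilon\mathbf 1\le0$, so $\Upsilon$ is not a P-matrix.

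(b) By (2) with $v=0$ and monotonicity, $\alpha\|y^\nu\|^2\le-\langle T^\nu(0,z^{-\nu}),y^\nu\rangle$. Thus $\|y^\nu\|\le(\sqrt{N-1}/\alpha)\max_\mu\|z^\mu\|$. If $\alpha>\sqrt{N-1}$, the iterates are bounded and $\limsup_t\max_\nu\|x_t^\nu\|$ must vanish. ∎

For linear iterations, Chazan and Miranker [4] showed that maximum-norm contraction is also necessary when delays are unrestricted. Conditions of this type underlie the asynchronous best-response methods of [14] and the rate analysis of [6]. Asynchronous methods under Euclidean hypotheses typically change the iteration, by damping it or choosing blocks at random [7,17]. Latafat, Tatarenko and Bemporad [10] treat monotone games by adding a correction to a synchronous best response. We keep the undamped iteration and allow an adversarial schedule.

For a fixed cyclic order and linear operators, a factor $\log N$ arises from triangular truncation [9]; see [12,16]. For nonlinear monotone operators, the cyclic method of Song and Diakonikolas [15] is analysed through a constant that they bound by $\sqrt N L$. We know of no earlier thresholds of the kind obtained here, and in particular of no earlier appearance of the exponents $(m-1)/(2m)$ in this setting.

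Our tools have precedents. Truncated variation is due to Łochowski [11]. The seminorm that we build from it is a relative of the interpolation norms of Pisier and Xu [13]. Approximation at dyadic jump sizes is a chaining device in the style of Bourgain [3]. The extremal matrix of Sect. 3 is, up to a scalar factor, the one that Bhatia, Choi and Davis [2] use to bound off-diagonal parts.

## 3 The Jacobi scheme

**Theorem 1** *Let $a=\sqrt{3-4/N}$. Then $\alpha_J(N)=a$. If (A)–(C) hold and $\alpha>aL$, the Jacobi iterates satisfy*
$$\|x_t-x^*\|^2=O\Big(\Big(\frac{\alpha+aL}{2\alpha}\Big)^t\Big).$$

*Proof* Normalize the problem and put $\theta=1-1/N$, so that $a^2=4\theta-1$. Let $x,y$ be consecutive iterates, and define
$$d=y-x,\qquad w=y+(2\theta-1)d,\qquad E=\|y\|^2-\langle y,d\rangle+\theta\|d\|^2,$$
$$z_\nu=(y^\nu,x^{-\nu}),\qquad u_\nu=T(z_\nu),\qquad S=\sum_\nu\langle u_\nu^\nu,w^\nu\rangle.$$
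We first show that $S\ge-aE$.

Let $\bar u$ and $\bar z=y-\theta d$ be the means of the $u_\nu$ and the $z_\nu$, and let $U=(u_\nu-\bar u)_\nu\in\mathbb R^{nN}$. For $v\in\mathbb R^n$, let $v_{[\nu]}$ be $v$ with all blocks but the $\nu$-th set to zero, and put $\tilde v=(v_{[\nu]}-v/N)_\nu$. Then
$$\|\tilde v\|^2=\theta\|v\|^2,\qquad\tilde d=(z_\nu-\bar z)_\nu,\qquad S=\langle\bar u,w\rangle+\langle U,\tilde w\rangle.$$
Sum the Lipschitz and monotonicity inequalities over the pairs $(z_\nu,z_\mu)$, and then over the pairs $(z_\nu,0)$. This gives
$$A_1:=\|\tilde d\|^2-\|U\|^2\ge0,\qquad A_2:=\langle U,\tilde d\rangle\ge0,$$
$$\|\bar z\|^2-\|\bar u\|^2\ge-A_1/N,\qquad\langle\bar u,\bar z\rangle\ge-A_2/N.$$

Now set
$$g=y-\tfrac12d,\qquad g'=(2\theta-1)y+\theta d,\qquad s=\frac{a^2(1-\theta)}{2\theta^2},\qquad\kappa=\frac{3\theta-1}{2\theta^2}.$$
Direct expansion shows that
$$w=\tfrac{a^2}2d+g=s\bar z+\kappa g',\qquad\tfrac{a^2}4\|d\|^2+\|g\|^2=E,\qquad a^2\|\bar z\|^2+\|g'\|^2=4\theta^2E.$$
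Young's inequality therefore yields
$$\langle U,\tilde w\rangle\ge\tfrac{a^2}2A_2-\tfrac a4\|U\|^2-\tfrac1a\|\tilde g\|^2=\tfrac{a^2}2A_2+\tfrac a4A_1-\tfrac\theta aE,$$
$$\langle\bar u,w\rangle\ge-\tfrac sNA_2-\tfrac{a\kappa}2\|\bar u\|^2-\tfrac\kappa{2a}\|g'\|^2\ge-\tfrac sNA_2-\tfrac{a\kappa}{2N}A_1-\tfrac{3\theta-1}aE.$$
Adding these, and using $1/N=1-\theta$ and $\theta\ge\frac12$, we obtain
$$S+aE\ge\frac{a^2(2\theta-1)}{2\theta^2}A_2+\frac{a(2\theta-1)^2}{4\theta^2}A_1\ge0.$$

Next add (2) with $v=0$ to $2\theta-1$ times (2) with $v=x^\nu$, and sum over $\nu$:
$$S+\alpha\langle y,w\rangle+2\theta h(y)-(2\theta-1)h(x)\le0.$$
We have $\langle y,w\rangle=E+\theta(\|y\|^2-\|x\|^2)$, and
$$E=\theta(\|x\|^2+\|y\|^2)-(2\theta-1)\langle x,y\rangle\ge\tfrac12\|x\|^2.$$
Hence $\Psi(x)=\alpha\|x\|^2+2h(x)$ satisfies
$$\theta\Psi(y)\le\theta\Psi(x)-h(x)-(\alpha-a)E\le\theta\Psi(x)-\frac{\alpha-a}{2\alpha}\Psi(x).$$
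Since $\theta\le1$, we get $\Psi(y)\le\frac{\alpha+a}{2\alpha}\Psi(x)$, which proves the rate.

For sharpness take $K_\nu=\mathbb C=\mathbb R^2$, $h=0$, $c=0$ and $T=\mathrm i(I-2\Pi)$, where $\Pi$ is the orthogonal projection onto the constant vectors. This $T$ is a skew isometry, and $x^*=0$. A Jacobi step multiplies a constant vector by $2\theta\mathrm i/(\alpha+(2\theta-1)\mathrm i)$, which has modulus one at $\alpha=a$. ∎

## 4 A seminorm on trajectories

An arbitrary schedule offers no natural clock, so we measure a trajectory in a way that ignores its timing. For a finite sequence $x=(x_t)$ in a Euclidean space and $s\ge0$, let
$$V_s(x)=\max_{t_0<t_1<\cdots}\sum_i\big(\|x_{t_i}-x_{t_{i-1}}\|-s\big)_+,\qquad[x]=\Big(2\int_0^\infty V_s(x)\,ds\Big)^{1/2}.$$

**Lemma 1** *(a) $V_{s+s'}(x+x')\le V_s(x)+V_{s'}(x')$, and $[\,\cdot\,]$ is a seminorm.*

*(b) Deleting entries, or applying a nonexpansive map to all entries, does not increase $[x]$. Repeating an entry in place does not change it.*

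*(c) For any $t_0\le t_1\le\cdots$ we have $\sum_i\|x_{t_i}-x_{t_{i-1}}\|^2\le[x]^2\le4\sum_t\|x_t\|^2$.*

*Proof* The inequality in (a), homogeneity and (b) follow from the definition. Splitting $s$ as $\lambda s+(1-\lambda)s$ gives $[x+x']^2\le[x]^2/\lambda+[x']^2/(1-\lambda)$. Minimizing over $\lambda\in(0,1)$ gives the triangle inequality. For (c), use $2\int_0^\infty(\rho-s)_+\,ds=\rho^2$ and $V_s(x)\le2\sum_t(\|x_t\|-s/2)_+$. ∎

For $k\in\mathbb Z$ define an approximation $x^{(k)}$ of $x$ as follows. It starts at the first entry of $x$. At time $t$ it jumps to $x_t$ if $\|x_t-x_{t-1}^{(k)}\|>2^k$, and otherwise it stays where it is. Let $\mathcal C_k$ be the set of times at which $x^{(k)}$ or $x^{(k+1)}$ jumps. We claim that
$$\|x_t-x_t^{(k)}\|\le2^k,\qquad\|x_t^{(k)}-x_t^{(k+1)}\|\le2^{k+1},\tag{4}$$
$$V_0(x^{(k)})\le2V_{2^{k-1}}(x),\qquad\Sigma:=\sum_k4^k|\mathcal C_k|\le\tfrac{15}4[x]^2.\tag{5}$$

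The first bound in (4) holds by construction. The second follows because the difference starts at zero and changes only when one of the two approximations lands on $x_t$.

The successive values of $x^{(k)}$ form a subsequence of $x$ with steps longer than $2^k$. This gives the first bound in (5). It also gives $V_s(x)\ge j_k(2^k-s)$, where $j_k$ is the number of jumps of $x^{(k)}$. Integrating over the intervals $[2^k/3,2^{k+1}/3]$ yields $\sum_k4^kj_k\le3[x]^2$. The bound on $\Sigma$ follows from $|\mathcal C_k|\le j_k+j_{k+1}$.

From now on we write
$$W(x)=\Big(\sum_\nu[x^\nu]^2\Big)^{1/2},\qquad\ell=1+\tfrac12\ln N,\qquad p=\lceil\log_4N\rceil\le\tfrac32\ell.$$
The next lemma compares the seminorm of a trajectory with those of its blocks, independently of the length of the trajectory.

**Lemma 2** *Every finite sequence $x$ in $\mathbb R^n$ satisfies $[x]\le\sqrt\ell\,W(x)$ and $W(x)\le14\sqrt\ell\,[x]$.*

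*Proof* Fix $s>0$ and let $H(\rho)=\int_0^1(\rho-s\eta)_+\,d\eta$. This equals $\rho^2/(2s)$ for $\rho\le s$, and $\rho-s/2$ otherwise. The function $H(\sqrt{\,\cdot\,})$ is concave and vanishes at zero, so it is subadditive. Hence $\|v\|-s/2\le\sum_\nu H(\|v^\nu\|)$ for all $v\in\mathbb R^n$.

Replacing $\eta$ by $\hat\eta=\max\{\eta,N^{-1/2}\}$ in the integrand lowers each term by at most $s/(2N)$. Thus
$$(\|v\|-s)_+\le\sum_\nu\int_0^1(\|v^\nu\|-s\hat\eta)_+\,d\eta,\qquad\text{and so}\qquad V_s(x)\le\sum_\nu\int_0^1V_{s\hat\eta}(x^\nu)\,d\eta.$$
Integrating in $s$ proves the first inequality, because $\int_0^1d\eta/\hat\eta=\ell$.

For the second, let $g_k=x^{(k)}-x^{(k+1)}$. It starts at zero and changes only at times in $\mathcal C_k$. By (4) and Lemma 1(b,c), $W(g_k)^2\le16\cdot4^k|\mathcal C_k|$.

Given $s>0$, choose $j$ with $2^{j+2}\le s<2^{j+3}$ and write
$$x=(x-x^{(j)})+g_j+\dots+g_{j+p-1}+x^{(j+p)}.$$
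The first term has diameter at most $s/2$. Apply Lemma 1(a) to each block, assigning $s/2$ to the first term, $s/(2p)$ to each $g_k$, and $0$ to the last term. By (5) and the Cauchy–Schwarz inequality, the blocks of the last term have total length at most $2\sqrt N\,V_{2^{j+p-1}}(x)$. Therefore
$$\sum_\nu V_s(x^\nu)\le\sum_{k\in\mathbb Z}\sum_\nu V_{s/(2p)}(g_k^\nu)+2\sqrt N\,V_{2^{p-4}s}(x).$$
Integrating, and using $2^p\ge\sqrt N$, we obtain
$$W(x)^2\le32p\,\Sigma+32[x]^2\le(120p+32)[x]^2\le(152+87\ln N)[x]^2\le196\,\ell\,[x]^2.\qquad∎$$

## 5 Asynchronous solution of the hemivariational inequality

Fix a partition of the blocks into $m$ groups, some possibly empty, and put
$$\Gamma=N^{(m-1)/(2m)},\qquad b=\begin{cases}14\sqrt m\,\ell&\text{if $m=1$ or $T$ is affine},\\65\,m\,\ell\,\Gamma&\text{otherwise}.\end{cases}$$
Let $x$ be a finite sequence in $K$ and $J$ an interval of its indices. A *view of $x$ with window $J$* is a point of $K$ obtained by reading each group at one time in $J$. The following estimate is the core of the analysis.

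**Proposition 2** *Let the problem be normalized. For each $\nu$, let $z_{\nu1},z_{\nu2},\dots$ be views of $x$ whose windows are disjoint and in increasing order. Put $v^\nu=(T^\nu(z_{\nu i}))_i$. Then*
$$\Big(\sum_\nu[v^\nu]^2\Big)^{1/2}\le b\,W(x).$$

*Proof* We consider three cases.

*Case 1: $m=1$.* Each $v^\nu$ is a subsequence of $T^\nu(x)$. By Lemmas 1(b) and 2, the left-hand side is at most
$$W(T(x))\le14\sqrt\ell\,[T(x)]\le14\sqrt\ell\,[x]\le14\ell\,W(x).$$

*Case 2: $T$ is linear.* Let $Q_j$ set to zero all blocks outside group $j$. It maps $K$ into $K$, because $0\in K$. Then $v^\nu$ is a sum over $j$ of subsequences of $T^\nu(Q_jx)$. Case 1 and the triangle inequality give the bound $14\ell\sum_jW(Q_jx)\le14\sqrt m\,\ell\,W(x)$.

*Case 3: $m\ge2$ and $T$ is general.* Index the views by $\omega=(\nu,i)$. Let $J_\omega$ be the window of $z_\omega$, let $\sigma_\omega$ be its first instant, and set
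$$D_\omega=T^\nu(z_\omega)-T^\nu(x_{\sigma_\omega}).$$
By Case 1 and Lemma 1(c), the left-hand side is at most $14\ell\,W(x)+2(\sum_\omega\|D_\omega\|^2)^{1/2}$. It therefore suffices to prove
$$\Big(\sum_\omega\|D_\omega\|^2\Big)^{1/2}\le29\,m\,\ell\,\Gamma\,W(x).\tag{6}$$
We may discard the views on whose window $x$ is constant, since for them $D_\omega=0$.

Define $D_\omega^k$ like $D_\omega$, with the same reading times but with $x^{(k)}$ in place of $x$. Applying (4) to each group gives
$$\|D_\omega-D_\omega^k\|\le2\sqrt m\,2^k,\qquad\|D_\omega^k-D_\omega^{k+1}\|\le4\sqrt m\,2^k.\tag{7}$$

Fix $k$ and cut the time axis between $t-1$ and $t$ for each $t\in\mathcal C_k$. This produces $|\mathcal C_k|+1$ *cells*, on each of which $x^{(k)}$ and $x^{(k+1)}$ are constant. Let $c_{\omega k}$ be the number of cuts inside $J_\omega$, and call $\omega$ *active* at level $k$ if $c_{\omega k}\ge1$. If $\omega$ is not active, then $D_\omega^k=D_\omega^{k+1}=0$. Since the windows of one processor are disjoint,
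$$\sum_\omega c_{\omega k}\le N|\mathcal C_k|.\tag{8}$$
We claim that
$$\sum_\omega\|D_\omega^k-D_\omega^{k+1}\|^2\le80\,m^2\Gamma^2\,4^k|\mathcal C_k|.\tag{9}$$

Let $M=\lfloor N^{1/m}\rfloor$, so that $N/M\le2\Gamma^2$ and $M^{m-1}\le\Gamma^2$. By (8), at most $2\Gamma^2|\mathcal C_k|$ views have $c_{\omega k}\ge M$. By (7), they contribute at most $32m\Gamma^24^k|\mathcal C_k|$ to (9).

Now consider the views with $1\le c_{\omega k}<M$. The *type* of a view is the list of the $m$ cells in which its groups are read. The point $x_{\sigma_\omega}$ is also a view with window $J_\omega$, and so it also has a type. In all these types the cell numbers differ by less than $M$. Such a type is determined by its earliest cell, a group read in that cell, and $m-1$ offsets. The number of these types is therefore at most
$$(|\mathcal C_k|+1)\,mM^{m-1}\le2m\Gamma^2|\mathcal C_k|.$$

A type $\vartheta$ determines the corresponding views $z^{(k)}$ of $x^{(k)}$ and $z^{(k+1)}$ of $x^{(k+1)}$. It thus determines the vector $Y_\vartheta=T(z^{(k)})-T(z^{(k+1)})$, and $\|Y_\vartheta\|^2\le4m4^k$ by (4). Moreover,
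$$D_\omega^k-D_\omega^{k+1}=Y^\nu_\vartheta-Y^\nu_{\vartheta'},$$
where $\vartheta$ and $\vartheta'$ are the types of $z_\omega$ and $x_{\sigma_\omega}$.

An active window that meets a cell contains one of the cuts bounding that cell. So a cell meets at most two active windows of each processor. Each $Y_\vartheta^\nu$ therefore occurs at most twice as the first term and at most twice as the second. The views under consideration contribute at most
$$8\sum_\vartheta\|Y_\vartheta\|^2\le64m^2\Gamma^24^k|\mathcal C_k|.$$
Since $32m\le16m^2$, this proves (9).

Finally, each remaining $\omega$ is active at all sufficiently low levels and at no sufficiently high level. Let $k_\omega$ be its highest active level. Then $D_\omega^{k_\omega+1}=0$, and
$$D_\omega=\big(D_\omega-D_\omega^{k_\omega-p+1}\big)+\sum_{k=k_\omega-p+1}^{k_\omega}\big(D_\omega^k-D_\omega^{k+1}\big).$$
By (8), $\sum_\omega4^{k_\omega}\le N\Sigma$. We bound the first term by (7), and the sum by the Cauchy–Schwarz inequality and (9):
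$$\Big(\sum_\omega\|D_\omega\|^2\Big)^{1/2}\le\big(4\sqrt m\,2^{-p}\sqrt N+\sqrt{80p}\,m\Gamma\big)\sqrt\Sigma\le12\,m\Gamma\sqrt{p\Sigma}.$$
By (5) and Lemma 2, $p\Sigma\le\frac{45}8\ell^2W(x)^2$, and (6) follows. ∎

To state a rate, divide time into *rounds*. Set $t_0=0$, and let $t_{j+1}$ be the first time such that every block is updated at least twice during $[t_j,t_{j+1})$. Put
$$\rho_j^\nu=\max_{t_j\le t\le t_{j+1}}\|x_t^\nu-x^{*\nu}\|,\qquad R_j^2=\sum_\nu(\rho_j^\nu)^2.$$

**Theorem 2** *Let (A)–(C) hold, let the schedule be $m$-consistent, and suppose that $q=(b+2)L/\alpha<1$. Then Algorithm BR converges to $x^*$, and*
$$R_k^2\le\frac{72}{(1-q)^2}\Big(1-\frac{(1-q)^2}{72}\Big)^kR_0^2\qquad\text{for all }k.$$

*Proof* Normalize the problem and fix $k\le\bar k$. Consider the sequence $x=(0,x_{t_k},x_{t_k+1},\dots,x_{t_{\bar k+1}})$, and put $W=W(x)$.

Let $y_0=x_{t_k}^\nu$, and let $y_1,\dots,y_r$ be the values then written by processor $\nu$. Both $\|y_0\|$ and $\|y_1\|$ are at most $\rho_k^\nu$. For $i\ge2$, the value $y_i$ is the best response to a view $z_i$ of $x$. These views have disjoint increasing windows, and $z_i^\nu=y_{i-1}$. By (3),
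$$(0,y_2,\dots,y_r)=P_\nu\big(-(v^\nu+e)/\alpha\big)\quad\text{termwise},$$
where $v^\nu=(0,T^\nu(z_2),\dots,T^\nu(z_r))$, $e=(0,e_2,\dots,e_r)$ and $\|e_i\|\le\|y_i-y_{i-1}\|$.

Lemma 1(c) gives $[e]\le2[x^\nu]$. Separating the entries $y_0,y_1$ from the others and using Lemma 1 again, we get
$$[x^\nu]\le2\sqrt2\,\rho_k^\nu+\frac{[v^\nu]+2[x^\nu]}\alpha.$$
The initial entry $0$ is itself a view of $x$, so Proposition 2 applies to the sequences $v^\nu$. Hence
$$W\le2\sqrt2\,R_k+qW.\tag{10}$$

We next bound the errors by $W$. For $k\le j\le\bar k$, let $o_j^\nu$ be the diameter of block $\nu$ over $[t_j,t_{j+1}]$. Let $z$ be the view used in its second update of that round, and set $\pi_j^\nu=\|T^\nu(z)-T^\nu(x_{t_j})\|$. By (3), the value $y$ written in this update satisfies
$$\alpha\|y\|\le\|T^\nu(x_{t_j})\|+\pi_j^\nu+o_j^\nu.$$
Also $\rho_j^\nu\le\|y\|+o_j^\nu$ and $\|T(x_{t_j})\|\le R_j$. Taking norms over $\nu$ gives
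$$(\alpha-1)R_j\le\|\pi_j\|+(\alpha+1)\|o_j\|.$$

By Lemma 1(c), $\sum_j\|o_j\|^2\le W^2$. The window of $z$ lies strictly between $t_j$ and $t_{j+1}$. So, for each processor, we may interlace these views with the points $x_{t_j}$ and apply Proposition 2 and Lemma 1(c). This gives $\sum_j\|\pi_j\|^2\le b^2W^2$. Since $\alpha>b+2$,
$$\Big(\sum_{j=k}^{\bar k}R_j^2\Big)^{1/2}\le\frac{b+\alpha+1}{\alpha-1}\,W\le3W.$$

Combining this with (10) and letting $\bar k\to\infty$, we obtain
$$\sum_{j\ge k}R_j^2\le72(1-q)^{-2}R_k^2.$$
Thus the tail sums are finite, and each is at most $1-(1-q)^2/72$ times the preceding one. ∎

*Remark 1* Monotonicity served here only to make the problem and the best responses well posed. The same proof, with $P_\nu=I$ and $e=0$, applies to the explicit iteration $x^\nu\leftarrow f^\nu(z)$ on $\mathbb R^n$. It converges under every $m$-consistent schedule if the Euclidean Lipschitz constant of $f$ is less than $1/(b+2)$.

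## 6 Nonconvergent schedules

We now show that the growth in Theorem 2 cannot be avoided. For $m\ge2$, the processors can read at well-separated points of an $m$-dimensional grid of times. A nonlinear Lipschitz map can be prescribed independently near each of the resulting views.

**Theorem 3** *(a) For every $N\ge2$,*
$$\tfrac1\pi\ln N\le\alpha_1(N)\le7\ln N+16.$$
*The lower bound holds for a linear $T$ and the Gauss–Seidel order.*

*(b) Let $m\ge2$ and $\Gamma=N^{(m-1)/(2m)}$. Then $\alpha_m(N)\le66\,m\,\ell\,\Gamma$. If $\Gamma^2\ge64(m+2)$, as is the case for fixed $m$ and large $N$, then $\alpha_m(N)\ge\Gamma/13$.*

*Proof* The upper bounds follow from Theorem 2. Both examples have scalar blocks, $h=0$ and $c=0$.

(a) Let $K=[-1,1]^N$, and let $T$ have zero diagonal and entries $T_{\nu\mu}=1/(\pi(\mu-\nu))$. This matrix is skew, and $\|T\|\le1$ by Hilbert's inequality [8]. Start at $-\mathbf 1$ and update the blocks cyclically, without delays. If the blocks before $\nu$ equal $1$ and those after it equal $-1$, then
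$$T^\nu(x)=-\frac1\pi\sum_{\mu\ne\nu}\frac1{|\mu-\nu|}\le-\frac1\pi\ln N.$$
For $\alpha=\frac1\pi\ln N$ the best response is therefore $1$. So one sweep leads from $-\mathbf 1$ to $\mathbf 1$, and by symmetry the next sweep leads back.

(b) *The orbit.* Let $K=\mathbb R^N$ and $r=\lfloor(N-1)/m\rfloor$. The hypothesis gives $m\le N/2$, so $r\ge N/(2m)$. Give each group $r$ *working* coordinates, numbered $1,\dots,r$. The other coordinates are *idle* and may be placed in any group. We let coordinate $N$ be one of them.

Define $\xi(0)=(-1,\dots,-1)\in\mathbb R^r$, and obtain $\xi(s)$ from $\xi(s-1)$ by changing the sign of coordinate $s$ modulo $r$. This sequence has period $2r$. The Hamming distance between $\xi(s)$ and $\xi(s')$ is the cyclic distance between $s$ and $s'$ in $\mathbb Z_{2r}$.

The idle coordinates are updated at every time. At time $s\ge1$, working coordinate $s$ modulo $r$ is updated in every group. We will arrange that, for all $s\ge0$, the point $x_{s+1}$ has zero idle coordinates and working part $\xi(s)$ in each group.

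*The reading times.* On this orbit, a working update at time $s>r$ may read each group in any of the states $\xi(s-r),\dots,\xi(s-1)$. This gives $r^m$ possible views, which we identify with points of $\mathbb Z_{2r}^m$. There are $2rm\le2N$ working updates in a period.

Let $\delta=\lfloor\Gamma^2/16\rfloor-m$. An $\ell_1$-ball of radius $\delta$ in $\mathbb Z_{2r}^m$ has at most
$$2^m\binom{\delta+m}m\le\Big(\frac{\mathrm e\,\Gamma^2}{8m}\Big)^m$$
points. Moreover,
$$(2N)^{1/m}\,\frac{\mathrm e\,\Gamma^2}{8m}\le\frac{\sqrt2\,\mathrm e\,N}{8m}<\frac N{2m}\le r.$$
Hence $2N$ such balls cannot cover the $r^m$ available views. As in the Gilbert–Varshamov argument, we can choose one view for each working update $\omega$ of a period, successively, so that any two differ in more than $\delta$ coordinates. We repeat these choices periodically.

Let $\nu(\omega)$ be the coordinate updated by $\omega$, and let $\epsilon_\omega=\pm1$ be the value it should write. Let $\hat z_\omega$ be its view with coordinate $\nu(\omega)$ replaced by $\epsilon_\omega$. Any two of the points $\hat z_\omega$ differ in at least $\delta-1$ coordinates. They are therefore at distance at least $2\beta$, where
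$$\beta=\sqrt{\delta-1}\ge\sqrt3\,\Gamma/8.$$

*The operator.* Let $\mathbf e_\nu$ be the coordinate vectors and $\mathbf 1_w$ the indicator vector of the working coordinates. Define
$$f(z)=-\sum_\omega\epsilon_\omega\big(\beta-\|z-\hat z_\omega\|\big)_+\mathbf e_{\nu(\omega)}-\min\Big\{\beta,\frac{(z^N-\beta)_+}{\sqrt N}\Big\}\mathbf 1_w.$$
Each term is nonexpansive, and the terms are nonzero on pairwise disjoint open sets. A segment joining two of these sets passes through a point at which all terms vanish, so $f$ is nonexpansive. Thus $T=I+f$ is monotone with $L=2$. Take $\alpha=\beta-1$, so that $G=f+\beta I$.

The best response of an idle coordinate is always $0$. Since $G^{\nu(\omega)}(\hat z_\omega)=0$, the best response to the view chosen for $\omega$ is $\epsilon_\omega$, as required.

It remains to enter the orbit. Let $x_0$ have working coordinates $-1$, coordinate $x_0^N=\beta(1+\sqrt N)$, and all other coordinates zero. The update at time $0$ clears the idle coordinates. Let the first update of every working coordinate read $x_0$ in all groups. Only the last term of $f$ is then nonzero, and the best response is $1$, again as required.

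This schedule is $m$-consistent, and the iterates oscillate forever. Since $\Gamma\ge16$,
$$\frac\alpha L=\frac{\beta-1}2\ge\frac12\Big(\frac{\sqrt3}8-\frac1{16}\Big)\Gamma>\frac\Gamma{13}.\qquad∎$$

*Remark 2* For $m=\lceil\log_2N\rceil$ we have $\Gamma^2\ge N/2$. For this $m$ and large $N$, Theorem 3(b) and Proposition 1 give
$$\sqrt N/19\le\alpha_m(N)\le\alpha_\infty(N)\le\sqrt{N-1}.$$
Thus logarithmically many groups are already as bad as unrestricted asynchrony, up to a constant factor. For affine operators and the same $m$, Theorem 2 requires only $\alpha/L$ of order $\log^{3/2}N$.

## 7 An application to VI-constrained problems

To solve an HVI with data $(\Phi,h)$ over the solution set of VI$(K,F)$, the Prox-Tikhonov algorithm of [5] solves the subproblems
$$\mathrm{HVI}\big(K,\;F+\varepsilon_k\Phi+\alpha(\,\cdot-c_k),\;\varepsilon_kh\big),\tag{11}$$
where $c_k$ is the current outer iterate. Its convergence theorem permits any $\alpha>0$. Only the distributed solution of (11) forces $\alpha$ to be large.

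**Corollary 1** *Let (A) and (B) hold. Let $F$ and $\Phi$ be monotone on $K$, with Lipschitz constants $L_F$ and $L_\Phi$. Suppose that $0<\varepsilon_k\le\bar\varepsilon$, and put $L=L_F+\bar\varepsilon L_\Phi>0$.*

*(a) With $\alpha=2L$, the Jacobi scheme solves every subproblem (11), for any number of blocks. Its squared error after $t$ sweeps is $O(0.94^t)$.*

*(b) With $\alpha=2(b+2)L$, every $m$-consistent schedule solves every subproblem (11). The rate is linear in the number of rounds, with a ratio independent of $N$, $m$ and the schedule.*

*Proof* Apply Theorems 1 and 2 with $T=F+\varepsilon_k\Phi$. In (a) the ratio is less than $(2+\sqrt3)/4<0.94$, and in (b) we have $q=1/2$. ∎

These weights do not depend on $h$, so they are unaffected by the separable penalties that [5] uses for side constraints. In the power control problem of [5] the operator is affine. A user who measures the total interference at one instant after its last update is performing a 1-consistent read, so in the monotone case Corollary 1(b) applies with $\alpha=O(L\log N)$.

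## 8 Conclusions

The worst-case regularization needed by distributed best responses is governed by how the processors read. It is less than $\sqrt3L$ for the Jacobi scheme and of order $L\log N$ for asynchronous reads of a single snapshot. It becomes polynomial in $N$ as soon as a nonlinear problem is stored in two separately read groups.

Some gaps remain. For fixed $m\ge2$ our bounds differ by a factor of order $\log N$. The constants in Theorem 2 are not optimized, so that its improvement on Proposition 1(b) is asymptotic; on a particular instance Assumption P may also give a smaller weight. Finally, the examples of Sect. 6 have scalar blocks and hence come from games, whereas for $N\ge3$ the extremal example of Theorem 1 does not. The exact Jacobi threshold for games may therefore be smaller.
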